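\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{mTh}{Main Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{kTh}{Key-Theorem}
\newtheorem*{kLem}{Key-Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\X{\mathscr{X}}
\def\U{\mathscr{U}}
\def\cS{\mathcal{S}}
\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}
\def\dx{\partial_x}
\def\dt{\partial_t}
\def\eps{\varepsilon}
\def\sgn{\operatorname{sgn}}
\def\spt{\operatorname{spt}}
\newcommand{\sd}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{\boldmath #1}\ }

\begin{document}
\begin{center}
\textbf{\Large Convergence and failure of adjoint derivatives for time-discrete approximations of a one-dimensional singular Allen--Cahn equation}\footnotemark[1]
\end{center}
\begin{center}
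Claude\\
Autonomous unpublished manuscript
\end{center}
\footnotetext[1]{AMS Subject Classification: 35K67, 49J20, 49K40, 49M25.\\
Keywords: optimal control, singular diffusion, Allen--Cahn type, time-discretization, adjoint method, facets}

\noindent{\bf Abstract.}
We study the temperature control of a one-dimensional Allen--Cahn equation with the singular diffusion $-\dx(\dx w/|\dx w|+\nu^2\dx w)$, $\nu>0$, the constraint $|w|\le1$, and a $C^2$ reaction term. It is approximated by implicit Euler schemes with step $\tau$, in which the diffusion and the constraint are smoothed at scales $\eps$ and $\delta$, within a class containing the usual smoothings. The states converge however these parameters tend to zero, but their derivatives with respect to the control need not. We prove that, if $\tau/\min\{\eps,\delta\}\to0$, the derivatives along every line segment of controls in $H^1(0,T;L^2)$ converge in mean square to the derivative for the singular equation. Nothing is assumed about the facets or the contact set. If $\tau/\eps\not\to0$, this convergence fails, on short spatial intervals, for a $C^1$-open set of controls. It also fails for the unregularized scheme. Hence, when $\eps=O(\delta)$, convergence for all data is equivalent to $\tau=o(\eps)$.

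\section*{Introduction}
Fix $L,T,\nu>0$, and put $\Omega:=(-L,L)$, $Q:=(0,T)\times\Omega$, $X:=L^2(\Omega)$, $Y:=H^1(\Omega)$, $\X:=L^2(Q)$ and $\U:=H^1(0,T;X)$. Our subject is the derivative, with respect to the temperature $u$, of the solution $w=\cS(u)$ of
\begin{equation}\label{AC}
\begin{cases}
\dt w-\dx\Bigl(\dfrac{\dx w}{|\dx w|}+\nu^2\dx w\Bigr)+\partial I_{[-1,1]}(w)+g(w)\ni u\quad\mbox{in }Q,\\[1ex]
\mbox{zero flux at }x=\pm L,\qquad w(0)=w_0 .
\end{cases}
\end{equation}
This equation comes from Visintin's description of solid-liquid transitions \cite{V}. The indicator function $I_{[-1,1]}$ keeps $w$ between the two pure phases. The singular diffusion creates flat pieces, called facets, which move, break and merge. The associated control problem is to minimize
\[
\cJ(u):=\tfrac{M_w}{2}|\cS(u)-w^{\rm ad}|_\X^2+\tfrac12|u|_\X^2 ,\qquad M_w>0,\ w^{\rm ad}\in\X .
\]

A formal linearization of \eqref{AC} contains Dirac's delta evaluated at $\dx w$, which vanishes on whole intervals. The optimality conditions of \cite{OSY1,OSY2}, and those of \cite{AKSY} for a related system, are therefore derived from regularized equations. Kubota \cite{K} considered the schemes
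\begin{equation}\label{sch}
\frac{w_i-w_{i-1}}{\tau}-\dx\bigl((f^\eps)'(\dx w_i)+\nu^2\dx w_i\bigr)+K^\delta(w_i)+g(w_i)=u_i,\qquad \dx w_i(\pm L)=0,
\end{equation}
for $i=1,\dots,n$. Here $\tau=T/n$, and $f^\eps$, $K^\delta$ approximate $f^0=|\cdot|$, $K^0=\partial I_{[-1,1]}$. For fixed $\tau$, he obtained the convergence of states and optimal controls as $\eps,\delta\to0$, together with a limiting adjoint system. He was guided by two issues: which approximating methods are effective, and what the singular part of the limiting adjoint equation is.

A descent method uses the adjoint state of \eqref{sch} as a substitute for the gradient of $\cJ$. The limiting systems in the works above do not show that this is legitimate, because they contain an undetermined distribution. Now $\cS$ is Lipschitz continuous, so it is differentiable almost everywhere along each segment. Let $\cS_k$ be the solution map of \eqref{sch} for parameters $(\eps_k,\delta_k,\tau_k)\to0$. We ask whether
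\begin{equation}\label{goal}
\int_0^1\Bigl|\frac{d}{ds}\cS_k(u+sh)-\frac{d}{ds}\cS(u+sh)\Bigr|_\X^2\,ds\to0 .
\end{equation}
Our answers are as follows. They hold for $g\in C^2$ with bounded derivatives, and for the smoothings described in (A2) and (A4) below, which include the three examples of $f^\eps$ listed in \cite{K}.
\begin{description}
\item[Key-Theorem:] A jump law for the derivative of $\cS$, valid at every time, for almost every control on each segment in $\U$.
\item[Main Theorem 1:] If $\tau_k=o(\eps_k\wedge\delta_k)$, then for each control in $\U$ every limit of adjoint states satisfies a Hamiltonian identity.
\item[Main Theorem 2:] If $\tau_k=o(\eps_k\wedge\delta_k)$, then \eqref{goal} holds for all $u,h\in\U$. For nondegenerate random controls in $\U$, the discrete gradients converge in probability to the gradient of $\cJ$.
\item[Main Theorem 3:] If $\eps_k=O(\tau_k)$, where $\eps_k=0$ is allowed, and $\Omega$ is short enough, then \eqref{goal} fails on a $C^1$-open set of controls, already for $g=0$ and $w_0=0$.
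\end{description}
Thus the order of the limits matters: removing the regularization before refining the time step can destroy the derivative.

The closest earlier result is due to Stewart and Anitescu \cite{SA}. For ordinary differential equations with a surface of discontinuity, they showed that differentiating a time-stepping scheme gives errors of order one, and that smoothing repairs this when the step is small relative to the smoothing parameter. Giles and Ulbrich \cite{GU} found a similar effect for shocks. These analyses resolve the transition layer around a known discontinuity. For \eqref{AC} with a general control, no description of the facets or of their changes is available, and we use none. Instead we combine three ingredients: an $L^1$-bound on the flux that is independent of the diffusivity, the rectifiability of the jump times as the control varies, and the concavity of $(f^\eps)'$ on $(0,\infty)$. The use of convexity for differentiating parabolic variational inequalities is due to Christof \cite{C}; see Blomeyer and Christof \cite{BC} for two obstacles. Those papers prove directional differentiability for obstacle problems with linear diffusion.

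Sections 1 and 2 contain notation and auxiliary results. The theorems are stated in Section 3. The Key-Theorem is proved in Section 4, and the Main Theorems in Sections 5--7.

\section{Preliminaries}
\underline{\textbf{\textit{Basic notations.}}}
We write $[r]^\pm:=\max\{\pm r,0\}$, $a\wedge b:=\min\{a,b\}$ and $Q^\circ:=(0,T)\times\overline\Omega$. The inner product of $X$ is $(\cdot,\cdot)$. One-sided limits $y(t\pm)$ are essential limits. Constants $C$ never depend on $k$, and subsequences are not relabeled.

\medskip\noindent\underline{\textbf{\textit{Discrete notations.}}}
Let $t_i:=i\tau$ and $Dy_i:=y_{i+1}-y_i$. A sequence $\{y_i\}$ is identified with the function equal to $y_i$ on $(t_{i-1},t_i]$. We call this function $y^k$ when the dependence on $k$ matters. For data $u,h,r\in\X$, the symbols $u_i,h_i,r_i$ denote the means over $(t_{i-1},t_i)$.

\medskip\noindent\underline{\textbf{\textit{The singular equation.}}}
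A solution of \eqref{AC} is a function $w\in H^1(0,T;X)\cap L^\infty(0,T;Y)$ with $w(0)=w_0$ such that, with $v:=\dx w$ and $q:=\dt w$,
\begin{equation}\label{sol}
q-\dx\theta+\xi+g(w)=u,\qquad \theta=\varpi+\nu^2v\in L^2(0,T;H^1_0(\Omega)),
\end{equation}
for some $\varpi,\xi\in\X$ with $\varpi\in\partial f^0(v)$ and $\xi\in\partial I_{[-1,1]}(w)$ a.e. Under the assumptions of Section 3, $w$ exists, is unique, and depends Lipschitz continuously on $u\in\X$ in $C([0,T];X)$; see \cite{B}. The pair $(\varpi,\xi)$ need not be unique.

For $z\in C^1(\overline\Omega)$ with $|z|\le1$, we define the space of \emph{flat functions}
\[
\cF(z):=\left\{\varphi\in X\ \middle|\ \begin{array}{l}\varphi\mbox{ is constant on each interval on which $z$ is constant,}\\ \mbox{and }\varphi=0\mbox{ a.e. on }\{|z|=1\}\end{array}\right\}.
\]

\noindent\underline{\textbf{\textit{Two known facts.}}}
\begin{description}
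\item[(Fact 1)] (Kato's inequality) If $\eta\in H^2(\Omega)$, then $\dx^2|\eta|\ge\sgn(\eta)\dx^2\eta$ in $\mathscr D'(\Omega)$. If also $\eta(\pm L)=0$, then $\int_\Omega\sgn(\eta)\dx^2\eta\le0$.
\item[(Fact 2)] Let $F\in BV_{\rm loc}((0,T)\times(0,1))$. There are countably many Lipschitz functions $\gamma_j$ such that, for a.e. $s$, every jump point of $F(\cdot,s)$ is one of the $\gamma_j(s)$.
\end{description}
Indeed, the jump set of $F$ is covered, up to an $\mathcal H^1$-null set, by countably many $C^1$ curves, and it contains the jump points of almost every slice \cite[Theorems 3.78 and 3.108]{AFP}. The points where a curve is tangent to a line $s={\rm const}$ project onto a null set of $s$. Near its other points the curve is a graph over $s$.

\section{Auxiliary results}
We first consider the linear system, with zero flux at $\pm L$,
\begin{equation}\label{lin}
\frac{y_i-y_{i-1}}{\tau}-\dx(A_i\dx y_i)+V_iy_i+c_iy_i=r_i,\qquad i=1,\dots,n .
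\end{equation}
Here $A_i,V_i,c_i\in L^\infty(\Omega)$, $A_i\ge\nu^2$, $V_i\ge0$, $|c_i|\le C_*$ and $8\tau(1+C_*)\le1$. Put $N^2:=|y_0|_X^2+\tau\sum|r_i|_X^2$.

\begin{lem}\label{L1}
{\rm(I)} With $C$ depending only on $L,T,C_*$,
\begin{gather}
\max_i|y_i|_X^2+\sum_i|y_i-y_{i-1}|_X^2+\tau\sum_i\int_\Omega\bigl(A_i|\dx y_i|^2+V_iy_i^2\bigr)\le CN^2,\label{en}\\
\tau\sum_i\int_\Omega\bigl(A_i|\dx y_i|+V_i|y_i|\bigr)\le CN.\label{flux}
\end{gather}
{\rm(II)} Take a sequence of such systems with $\tau\to0$ and $N$ bounded. Along a subsequence, $y^k\to y$ in $\X$, while $(A^k-\nu^2)\dx y^k\to\mu$ and $V^ky^k\to\kappa$ weakly-$*$ as measures on $Q^\circ$. For $\varphi\in C^1(\overline\Omega)$ we have $(y,\varphi)\in BV(0,T)$. At every $t\in(0,T)$ the weak limits $y(t\pm)$ in $X$ exist, the left one is also a strong limit in $L^1(\Omega)$, and
\begin{equation}\label{jump}
(y(t-)-y(t+),\varphi)=\int_{\{t\}\times\overline\Omega}\varphi'\,d\mu+\int_{\{t\}\times\overline\Omega}\varphi\,d\kappa .
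\end{equation}
\end{lem}

\begin{proof}
(I) Testing with $y_i$ and using Gronwall's inequality gives \eqref{en}. Testing with approximations of $\sgn y_i$ gives the bound on $V_i|y_i|$. Hence $\sigma_i:=r_i-V_iy_i-c_iy_i$ satisfies $\tau\sum|\sigma_i|_{L^1}\le CN$.

For the flux we use a two-point functional, in the spirit of the interaction potentials for conservation laws. Let $\phi_a(r):=\sqrt{a^2+r^2}-a$ and
\[
\mathcal L(y):=\frac12\int_\Omega\int_\Omega\phi_a(y(x)-y(x'))\,dx'dx .
\]
This functional is convex and $0\le\mathcal L(y)\le2L|y|_{L^1}$. Its gradient $\int_\Omega\phi_a'(y(\cdot)-y(x'))dx'$ is bounded by $2L$. Testing with the gradient at $y_i$ gives
\[
\mathcal L(y_i)-\mathcal L(y_{i-1})+\tau\int_\Omega A_i|\dx y_i|^2\Bigl(\int_\Omega\phi_a''(y_i(x)-y_i(x'))dx'\Bigr)dx\le2L\tau|\sigma_i|_{L^1}.
\]
Let $y_i$ have a nonzero derivative at $x$. Substitute $x'=x+a\varsigma$ and use Fatou's lemma and $\int_\R\phi_1''=2$. The lower limit of the inner integral as $a\downarrow0$ is then at least $2/|\dx y_i(x)|$. Summing over $i$ and using Fatou's lemma again, we obtain \eqref{flux}.

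(II) By (I), $y^k$ is bounded in $L^\infty(0,T;X)\cap L^2(0,T;Y)$ and has bounded variation in $C^1(\overline\Omega)^*$. The Aubin--Lions--Simon theorem gives the compactness. Passing to the limit in \eqref{lin} gives all the other assertions, except for the strong left limit.

Let $\mathfrak n$ be a weak-$*$ limit of $|\sigma^k|_{L^1}dt$. Given $a>0$, choose $t'<t''<t$ with $\mathfrak n([t',t))<a$. By \eqref{en}, there are indices $j=j(k)$ with $t_j\in(t',t'')$ and $|y_j|_Y\le C_a$. Let $\tilde y_i$, $i\ge j$, solve \eqref{lin} with $V_i,c_i,r_i$ replaced by $0$ and with $\tilde y_j=y_j$. The $L^1$-contraction property gives $|y_i-\tilde y_i|_{L^1}\le\tau\sum_{j<l\le i}|\sigma_l|_{L^1}$. Differentiating the equation and applying (Fact 1) to $A_i\dx\tilde y_i$ shows that $|\dx\tilde y_i|_{L^1}$ is nonincreasing. Thus, at almost all times in $(t'',t)$, the function $y$ is within $L^1$-distance $a$ of a fixed compact subset of $L^1(\Omega)$. Since $a$ is arbitrary, the weak left limit is strong.
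\end{proof}

\begin{lem}\label{L2}
Let $z\in C^1(\overline\Omega)$, $|z|\le1$, and $\jmath\in X$. Suppose that $(\jmath,\varphi)=\int\varphi'd\mu+\int\varphi\,d\kappa$ for all $\varphi\in C^1(\overline\Omega)$, where $\spt\mu\subset\{z'=0\}$ and $\spt\kappa\subset\{|z|=1\}$. Then $\jmath\perp\cF(z)$.
\end{lem}

\begin{proof}
The hypothesis says that $\mu$ has the density $M(x):=\kappa([-L,x])-\int_{-L}^x\jmath$, and that $M(L)=0$. On a component $(a,b)$ of $\Omega\cap\{|z|<1\}$ we have $M'=-\jmath$, and $M=0$ wherever $z'\ne0$. Moreover $M(a+)=0$: either $|z(a)|=1$ and points with $z'\ne0$ accumulate at $a$, or $a=-L\notin\spt\kappa$. Likewise $M(b-)=0$. So, within $(a,b)$, the function $\jmath$ vanishes a.e. on $\{M=0\}$ and has zero mean on each component of $\{M\ne0\}$. On such a component $z$ is constant.
\end{proof}

Part (II) of the next lemma is related to the Denjoy--Khintchine theorem on approximate derivatives \cite{S}. We give a direct proof.

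\begin{lem}\label{L3}
Let $s\in(0,1)\mapsto F(\cdot,s)\in W^{1,1}(0,T)$ be Lipschitz continuous.

{\rm(I)} For a.e. $s$ there is $G(\cdot,s)\in BV(0,T)$ such that $\partial_sF(t,s)$ exists and equals $G(t,s)$ for all but countably many $t$.

{\rm(II)} There are countably many Lipschitz functions $\gamma_j$ such that the following holds for a.e. $s$. If $t\in(0,T)\setminus\{\gamma_j(s)\}_j$, $F(t,s)=0$, and $F(\cdot,s)\ge0$ near $t$, then $G(t\pm,s)=0$.
\end{lem}

\begin{proof}
(I) For a.e. $s$, the derivative exists at all rational $t$, with uniformly bounded size and variation. Let $G(t,s)$ be its left limit at $t$. By dominated convergence, $F(t,s')-F(t,s)=\int_s^{s'}G(t,\cdot)$ for every $t$. Let $s$ be a Lebesgue point of $\sup_{t\in I}G(t,\cdot)$ and $\inf_{t\in I}G(t,\cdot)$ for all rational open intervals $I$. Then $\partial_sF(t,s)=G(t,s)$ at every continuity point of $G(\cdot,s)$.

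(II) After reflections in $t$ and $s$, it suffices to cover by graphs those zeros at which $G(t-,s)>0$. For such a zero there are rationals $a>0$ and $b<t<b'$ such that
\begin{equation}\label{adm}
F(t,s)=0,\qquad F(\cdot,s)\ge0\mbox{ on }[b,b'],\qquad G(\cdot,s)\ge a\mbox{ on }[b,t].
\end{equation}
Fix $a,b,b'$. Let $E$ be the set of $s$ for which \eqref{adm} holds for some $t\in[b,b']$. It then also holds for the first zero $\gamma(s)$ of $F(\cdot,s)$ in $[b,b']$. The function $\gamma$ is lower semicontinuous, and $E$ is measurable.

Let $s_1$ be a density point of a compact set $E'\subset E$. Since $G$ is bounded, for all $s_2>s_1$ close to $s_1$ and all $t\in[b,b']$ we have
\begin{equation}\label{star}
G(t,\cdot)\ge a\mbox{ on }E'\cap[s_1,s_2]\quad\Longrightarrow\quad F(t,s_2)>0 .
\end{equation}
Let $s^*$ minimize $\gamma$ on $E'\cap[s_1,s_2]$. If $s^*>s_1$, then \eqref{star}, with $s^*$ in place of $s_2$, gives the contradiction $F(\gamma(s^*),s^*)>0$. So $\gamma(s_2)>\gamma(s_1)$ for all $s_2\in E'$ slightly to the right of $s_1$. Hence almost all of $E$ is a countable union of sets on which $\gamma$ is increasing. A monotone function is differentiable a.e., so it agrees with Lipschitz functions on countably many sets which cover almost all of its domain.

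It remains to see that, for a.e. $s$, no $t>\gamma(s)$ satisfies \eqref{adm}. Otherwise there are a rational $t^*$ and a compact set $E'\subset E$ of positive measure such that $\gamma<t^*$ on $E'$ and $G\ge a$ on $[b,t^*]\times E'$. Then \eqref{star}, with $s_2\in E'$ and $t=\gamma(s_2)$, is a contradiction.
\end{proof}

\section{Main Theorems}
We work under the following assumptions.
\begin{description}
\item[(A1)] $\nu>0$, $w_0\in Y$ and $|w_0|\le1$.
\item[(A2)] $f^\eps(r)=\eps f(r/\eps)$, where $f\in C^2(\R)$ is even, $f(0)=0$, $f'(\infty)=1$, and $f''$ is positive and nonincreasing on $[0,\infty)$.
\item[(A3)] $g\in C^2(\R)$, and $g'$, $g''$ are bounded.
\item[(A4)] $K^\delta\in C^{1,1}(\R)$ is odd, vanishes on $[-1,1]$, and is convex on $[0,\infty)$. Also $(K^\delta)'\le1/\delta$, and $K^\delta(r)\to\infty$ as $\delta\downarrow0$ for each $r>1$.
\item[(A5)] $\eps_k,\delta_k\in(0,1]$ and $\tau_k=T/n_k$ tend to $0$, and $8\tau_k(1+\sup|g'|)\le1$.
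\end{description}

\begin{rem}
(A2) holds for $f'(r)=r/\sqrt{1+r^2}$, $\tanh r$ and $\frac2\pi\arctan r$. It implies $rf''(r)\to0$ at infinity. So, for each $a\in(0,1)$ and some $c_a>0$,
\begin{equation}\label{f2}
(f^\eps)''\to0\mbox{ uniformly on }\{|r|\ge a\},\qquad (f^\eps)''\ge c_a/\eps\mbox{ on }\{|(f^\eps)'|\le1-a\}.
\end{equation}
\end{rem}

For a solution of \eqref{sch}, we put
\begin{gather*}
v_i:=\dx w_i,\quad q_i:=\frac{w_i-w_{i-1}}\tau,\quad \varpi_i:=(f^\eps)'(v_i),\quad\theta_i:=\varpi_i+\nu^2v_i,\quad\xi_i:=K^\delta(w_i),\\
A_i:=(f^\eps)''(v_i)+\nu^2,\qquad V_i:=(K^\delta)'(w_i).
\end{gather*}
As in \cite[Section 8]{K}, the map $\cS_k$ is G\^ateaux differentiable, and $\chi^k:=\cS_k'(u)h$ solves \eqref{lin} with $c_i=g'(w_i)$, source $h_i$ and initial value $0$. The adjoint state $p^k:=\cS_k'(u)^*r$ solves
\begin{equation}\label{adj}
\frac{p_i-p_{i+1}}\tau-\dx(A_i\dx p_i)+V_ip_i+g'(w_i)p_i=r_i,\qquad p_{n+1}=0,
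\end{equation}
with zero flux at $\pm L$. We define $\cJ_k$ like $\cJ$, with $\cS_k$ in place of $\cS$.

\begin{kTh}
Assume {\rm(A1)} and {\rm(A3)}. Let $u,h\in\U$, $w=\cS(u+sh)$, $q=\dt w$ and $\chi=\partial_sw$. Then, for a.e. $s\in(0,1)$ and every $t\in(0,T)$, the weak limits $q(t\pm)$, $\chi(t\pm)$ exist in $X$, and there is $c\in\R$ such that
\begin{equation}\label{key}
\chi(t+)+c\,q(t+)=\chi(t-)+c\,q(t-)\in\cF(w(t)).
\end{equation}
\end{kTh}
This is the analogue of the saltation rule for discontinuous ordinary differential equations. The number $c$ is the rate at which the jump time moves with the control.

\begin{mTh}
Assume {\rm(A1)--(A5)} and
\begin{equation}\label{cfl}
\tau_k/(\eps_k\wedge\delta_k)\to0 .
\end{equation}
Let $u\in\U$, $w=\cS(u)$ and $r\in\X$. Then $\{\cS_k'(u)^*r\}$ is precompact in $\X$, and each limit point $p$ satisfies
\begin{equation}\label{ham}
\frac d{dt}(p,\dt w)=(p,\dt u)-(r,\dt w)\quad\mbox{in }\mathscr D'(0,T).
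\end{equation}
\end{mTh}

\begin{mTh}
Assume {\rm(A1)--(A5)} and \eqref{cfl}.
\begin{description}
\item[(II-A)] The convergence \eqref{goal} holds for all $u,h\in\U$.
\item[(II-B)] Let $\bar u,h^1,h^2,\ldots\in\U$, where the $h^j$ span a dense subspace of $\X$. Let $\alpha_j$ be independent real random variables with densities, such that $u=\bar u+\sum_j\alpha_jh^j$ converges in $\U$ almost surely. Then $\cJ$ is almost surely G\^ateaux differentiable at $u$, and $\nabla\cJ_k(u)\to\nabla\cJ(u)$ in $\X$ in probability.
\end{description}
\end{mTh}

\begin{mTh}
Assume {\rm(A2)} and {\rm(A4)}, and let $\nu>0$, $g=0$, $w_0=0$. There is $\beta>0$, depending only on $\nu$ and $f$, with the following property. If $L^2\le1\wedge(T/2)$, there exist a nonempty open set $\mathcal O\subset C^1(\overline Q)$ and $h\in C^\infty(\overline Q)$ such that, whenever
\[
\tau_k\to0,\qquad\eps_k,\delta_k\in[0,1],\qquad\tau_k\ge\beta L^2\eps_k ,
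\]
the integral in \eqref{goal} has a positive lower limit for every $u\in\mathcal O$.
\end{mTh}

\begin{rem}
If $\tau_k/\eps_k\not\to0$, Main Theorem 3 applies to a subsequence once $L$ is small. So, when $\eps_k=O(\delta_k)$, the convergence \eqref{goal} holds for all $L,g,w_0,u,h$ as above if and only if $\tau_k/\eps_k\to0$. We do not claim that $\tau_k=o(\delta_k)$ is necessary. Nor do we claim convergence at a prescribed control, such as an optimal one.
\end{rem}

\section{Proof of Key-Theorem}
We start with estimates that hold without any relation between $\eps$, $\delta$ and $\tau$.

\begin{kLem}
Assume {\rm(A1)--(A5)}, let $u$ range over a bounded subset of $\U$, and let $t_*>0$. For large $k$, with sums and maxima taken over $t_i\ge t_*$,
\begin{gather}
\max\bigl(|q_i|_X+|\theta_i|_Y+|\xi_i|_X\bigr)+\sum\bigl(|D\theta_i|_{L^1}+|D\xi_i|_{L^1}\bigr)\le C,\label{k1}\\
\sum|Dq_i|_X^2+\frac1\tau\sum\int_\Omega\bigl(D\theta_i\,Dv_i+D\xi_i\,Dw_i\bigr)\le C.\label{k2}
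\end{gather}
For two controls $u$ and $\tilde u$,
\begin{equation}\label{k3}
\sup_t|w^k-\tilde w^k|_X+|\theta^k-\tilde\theta^k|_{L^1(Q)}+|\xi^k-\tilde\xi^k|_{L^1(Q)}\le C|u-\tilde u|_\X .
\end{equation}
If the controls converge to $u$ in $\U$, then $w^k\to w=\cS(u)$ uniformly, and $v^k\to v$ locally uniformly in $Q^\circ$. Both $w$ and $v$ are continuous there. Along a subsequence, $\varpi^k\to\varpi$ strongly and $\xi^k\to\xi$ weakly in $\X$, and \eqref{sol} holds.
\end{kLem}

\begin{proof}
Testing \eqref{sch} with $w_i$, and then with $q_i$, bounds $w^k$ in $L^\infty(0,T;Y)$ and $q^k$ in $\X$. Since $-(\dx\theta_i,\xi_i)=\int V_i\theta_iv_i\ge0$, we have
\[
|\dx\theta_i|_X^2+|\xi_i|_X^2\le|u_i-g(w_i)-q_i|_X^2 .
\]
The difference of two solutions solves \eqref{lin}, with difference quotients of the nonlinearities as coefficients. So Lemma \ref{L1} gives \eqref{k3}. In the same way, $q_i$ solves a system \eqref{lin} with source $Du_{i-1}/\tau$ and flux $D\theta_{i-1}/\tau$. We start it at an index $j\ge1$ with $t_j\le t_*$ and $|q_j|_X^2\le C/t_*$, and obtain \eqref{k1} and \eqref{k2}.

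Both $\varpi_i$ and $\nu^2v_i$ are nondecreasing $1$-Lipschitz functions of $\theta_i$, so they inherit its bounds. The convergences follow by compactness. By (A2) and (A4) the limit solves \eqref{sol}, and $w$ is unique.
\end{proof}

Now let $u,h\in\U$, and take any approximations satisfying (A2), (A4), (A5). By \eqref{k3} and a diagonal argument, there is one subsequence along which $\varpi^k$ and $\xi^k$ converge for all the controls $u+sh$. The limits $\varpi,\theta,\xi$ are Lipschitz in $s$, with values in $L^1(Q)$. Consequently:
\begin{description}
\item[$(\lozenge)$] Lemma \ref{L3} applies to $F=(w,\varphi)$ for $\varphi\in C^1(\overline\Omega)$, and to $F=\int_0^t\int_J[\xi]^\pm$ for intervals $J\subset\Omega$. (Fact 2) applies to $F=(\varpi,\varphi)$.
\end{description}

\step{Step 1: One-sided limits.}
Lemma \ref{L1}(II) applies to $q$ on each $(t_*,T)$. For a.e. $s$, the derivative $\chi$ exists in $\X$. It is the limit of $(w^k(s+\lambda_k)-w^k(s))/\lambda_k$ if $\lambda_k\downarrow0$ slowly enough, so Lemma \ref{L1}(II) applies to $\chi$ too. By \eqref{f2} and the Key-Lemma, the corresponding measures satisfy
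\begin{equation}\label{spt}
\spt\mu\subset\{v=0\},\qquad\spt\kappa\subset\{|w|=1\}.
\end{equation}
Thus \eqref{jump} and Lemma \ref{L2} give
\begin{equation}\label{perp}
\chi(t+)-\chi(t-)\perp\cF(w(t))\quad\mbox{for every }t\in(0,T).
\end{equation}

\step{Step 2: Points on a Lipschitz graph.}
Let $\gamma$ be Lipschitz, and consider an interval $[s_1,s_2]$ on which $0<\gamma<T$. The map $(t,s)\mapsto w\in X$ is locally Lipschitz. Hence, for a.e. small $\varsigma$,
\[
w(\gamma(s_2)+\varsigma,s_2)-w(\gamma(s_1)+\varsigma,s_1)=\int_{s_1}^{s_2}(\chi+\gamma'q)(\gamma(s)+\varsigma,s)\,ds .
\]
Average over $\varsigma\in(0,a)$, or over $\varsigma\in(-a,0)$, and let $a\downarrow0$. For a.e. $s$, both sides of the equality in \eqref{key}, with $t=\gamma(s)$ and $c=\gamma'(s)$, are then equal to the derivative of $z(s):=w(\gamma(s),s)$.

This derivative lies in $\cF(z(s))$ for a.e. $s$. Indeed, it vanishes on $\{|z(s)|=1\}$, because $|z|\le1$ and the derivative is two-sided. Moreover, for each rational interval $J$, the deviation of $z(s)|_J$ from its mean is Lipschitz in $s$, so its derivative vanishes a.e. on its zero set.

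\step{Step 3: All other points.}
Fix a nonnegative smooth bump function, and let $\varphi$ range over its rational translates and dilates supported in $\Omega$. Collect the graphs given by (Fact 2) for $(\varpi,\varphi)$, and by Lemma \ref{L3}(II) for $\pm(v,\varphi)=\mp(w,\varphi')$ and $(1\pm w,\varphi)$. There are countably many of them, and Step 2 applies to each.

Discard a null set of $s$, and let $(t,s)$ lie on none of these graphs. Then $\varpi(t+)=\varpi(t-)$, and by \eqref{k1} these are limits in $C(\overline\Omega)$. So each point $(t,x)$ has a neighbourhood in $Q^\circ$ on which $\varpi>-1$ or $\varpi<1$. On this neighbourhood $v$ does not change sign.

Let $\varphi$ be supported close enough to an interior point of an interval on which $w(t)$ is constant. Then $(v,\varphi)$ vanishes at $t$ and has one sign nearby. Lemma \ref{L3}(II) gives $(\chi(t\pm),\varphi')=0$, so $\chi(t\pm)$ is constant on that interval. In the same way, $\chi(t\pm)=0$ on intervals contained in $\{|w(t)|=1\}$. This set is a finite union of intervals and points, since $w(t)$ is locally monotone. Hence $\chi(t\pm)\in\cF(w(t))$, and \eqref{perp} gives \eqref{key} with $c=0$.\qed

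\section{Proof of Main Theorem 1}
Lemma \ref{L1}, with time reversed, gives the precompactness. It also allows us to assume by density that $r\in C^1(\overline Q)$. The maximum principle then gives $|p_i|\le C(T-t_{i-1})$. Put
\[
m_i:=|\dx p_i|,\quad\eta_i:=A_i\dx p_i,\quad B_i:=\sgn(w_i)V_i,\quad\tilde r_i:=r_i-g'(w_i)p_i .
\]
Note that $\dx\tilde r^k$ is bounded in $\X$.

\begin{lem}\label{L4}
Let $\Pi_i:=V_im_i+B_i\dx|p_i|$, which is nonnegative. In the sense of distributions on $\{v_i>0\}$,
\begin{equation}\label{kato}
m_i-m_{i+1}-\tau\dx^2|\eta_i|-\tau\dx(B_i|p_i|)+\tau\Pi_i\le\tau|\dx\tilde r_i| .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{adj}, $\eta_i\in H^2(\Omega)$. Differentiate \eqref{adj}, multiply by $\sgn\eta_i$, and use (Fact 1):
\[
m_i-m_{i+1}-\tau\dx^2|\eta_i|+\tau V_im_i\le\tau|\dx V_i||p_i|+\tau|\dx\tilde r_i| .
\]
By (A4), $\sgn(\cdot)(K^\delta)'$ is nondecreasing. So $|\dx V_i|=\dx B_i$ where $v_i>0$, and \eqref{kato} follows.
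\end{proof}

Fix $0\le\psi\in C_c^\infty(0,T)$ and put $\psi_i:=\psi(t_i)$. Sums run over $t_i\ge t_*$, where $0<t_*<\min\spt\psi$. Let $\vartheta^2:=\tau/(\eps\wedge\delta)$, so that $\vartheta\to0$. Put $d_i:=\dx D\theta_i-Dq_i=D(\xi+g(w)-u)_i$. We use \eqref{en}, \eqref{k2}, \eqref{adj}, and the bounds $(f^\eps)''\le C/\eps$ and $(K^\delta)'\le1/\delta$. They give
\begin{equation}\label{b1}
\begin{gathered}
\sum\bigl(|D\xi_i|_X^2+|d_i|_X^2+\tau^2|\eta_i|_X^2+\tau^2|V_ip_i|_X^2\bigr)\le C\vartheta^2,\\
\sum\bigl(|Dp_i|_X^2+|Dq_i|_X^2+|\dx D\theta_i|_X^2+\tau^2|\dx\eta_i|_X^2\bigr)\le C,
\end{gathered}
\end{equation}
and, together with \eqref{f2},
\begin{equation}\label{b2}
\sum|D\theta_i|_X^2\le C\frac\tau\eps,\qquad\sum\int_{\{|\varpi_i|\le7/8\}}m_i^2\le C\frac\eps\tau .
\end{equation}
By interpolation,
\begin{equation}\label{b3}
\max|D\varpi_i|_{L^\infty}\le\max|D\theta_i|_{L^\infty}\le C\vartheta^{1/2}\to0 .
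\end{equation}

Define the Taylor remainders
\[
R_i^\pm:=\varpi_{i\pm1}-\varpi_i-(f^\eps)''(v_i)(v_{i\pm1}-v_i),\qquad U_i:=\xi_{i-1}-\xi_i-V_i(w_{i-1}-w_i).
\]
Test the difference of the equations \eqref{sch} for $i$ and $i-1$ with $p_i$. Test \eqref{adj} with $\tau q_i$, and subtract:
\[
(p_{i+1},q_i)-(p_i,q_{i-1})=(p_i,Du_{i-1})-\tau(r_i,q_i)+(R_i^-,\dx p_i)+(U_i,p_i)+O(\tau^2).
\]
Therefore \eqref{ham} follows once we prove
\begin{equation}\label{rem0}
\sum\psi_i\int_\Omega\bigl(|U_i||p_i|+|R_i^-|m_i\bigr)\to0 .
\end{equation}

\step{Step 1: The constraint.}
The functions $[K^\delta]^\pm$ are convex. So $|U_i|$ is at most the sum of the forward and backward Taylor remainders of $|K^\delta|$:
\[
|U_i|\le D|\xi|_i-D|\xi|_{i-1}-\tau B_iDq_i .
\]
Multiply by $\psi_i|p_i|$, integrate, and sum the first two terms by parts. By \eqref{b1} and the Cauchy--Schwarz inequality, the result is $O(\vartheta)$.

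\step{Step 2: The region $|\varpi_i|\le7/8$.}
By \eqref{b3}, the quantities $v_i/\eps$ and $v_{i-1}/\eps$ are bounded there, and their difference tends to $0$ uniformly. Since $f''$ is continuous and positive, $|R_i^-|\le o(1)|D\theta_{i-1}|$. By \eqref{b2}, this region contributes $o(1)$ to \eqref{rem0}.

\step{Step 3: The region $\varpi_i>7/8$.}
Extend $\varpi_i$ by zero. By \eqref{k1}, there is a fixed mollifier $\varrho$ with $|\varrho*\varpi_i-\varpi_i|\le1/16$. Take a smooth $\Lambda:\R\to[0,1]$ which equals $0$ below $3/8$ and $1$ above $5/8$, and put $\Gamma_i:=\psi_i\Lambda(\varrho*\varpi_i)$. Then $\Gamma_i$ is bounded in $C^2$, has compact support in $\Omega$, and equals $\psi_i$ where $\varpi_i>7/8$.

For large $k$, \eqref{b3} shows that $v_i$ and $v_{i\pm1}$ are positive on $\spt\Gamma_i$. As $(f^\eps)'$ is concave on $(0,\infty)$, we have there
\[
|R_i^-|\le-R_i^--R_i^+=\tau A_i\dx Dq_i-(D\theta_i-D\theta_{i-1}).
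\]
Multiply by $\Gamma_im_i$, integrate by parts in $x$, and sum by parts in $i$. Using $Dq_i=\dx D\theta_i-d_i$ and \eqref{b1}, we get
\begin{equation}\label{b4}
\sum\int_\Omega\Gamma_im_i|R_i^-|\le-\sum\langle\mathcal E_i,D\theta_i\rangle+O(\vartheta),
\end{equation}
where $\mathcal E_i:=\Gamma_im_i-\Gamma_{i+1}m_{i+1}-\tau\dx^2(\Gamma_i|\eta_i|)$. By Lemma \ref{L4}, $\mathcal E_i=a_i+\dx b_i-\omega_i$, where $\omega_i$ is a nonnegative measure with compact support and
\begin{align*}
a_i&:=-(D\Gamma_i)m_{i+1}+\tau\bigl(|\eta_i|\dx^2\Gamma_i-B_i|p_i|\dx\Gamma_i+\Gamma_i|\dx\tilde r_i|\bigr),\\
b_i&:=\tau\bigl(\Gamma_iB_i|p_i|-2|\eta_i|\dx\Gamma_i\bigr).
\end{align*}
We have $|D\Gamma_i|\le C\tau+C|D\theta_i|_X$ everywhere, and $|D\Gamma_i|\le C\tau$ where $|\varpi_{i+1}|>7/8$. So \eqref{b2} and \eqref{flux} give $\sum|a_i|_{L^1}\le C$. Since $\sum\langle\mathcal E_i,1\rangle=0$, also $\sum\omega_i(\Omega)\le C$. Finally, $\sum|b_i|_X^2\le C\vartheta^2$. The right side of \eqref{b4} is therefore at most $C\max|D\theta_i|_{L^\infty}+C\vartheta$, which tends to $0$.

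The region $\varpi_i<-7/8$ is treated by the reflection $x\mapsto-x$. This proves \eqref{rem0}.\qed

\section{Proof of Main Theorem 2}
\paragraph{Proof of (II-A).}
From an arbitrary subsequence, extract one as in Section 4. By \eqref{k3} and dominated convergence, it suffices to prove that along it
\[
\chi^k:=\cS_k'(u+sh)h\to\chi\quad\mbox{in $\X$, for a.e. }s .
\]
For each rational interval $I\Subset(0,T)$, and each $\hat\varpi$ in a countable dense subset of $C_0(\Omega)$, let
\[
E(I,\hat\varpi):=\{s\mid|\varpi(s)-\hat\varpi|\le1/8\mbox{ a.e. in }I\times\Omega\}.
\]
Almost every $s$ has the following three properties, and we fix such an $s$.
\begin{itemize}
\item The Key-Theorem, and Step 1 of its proof, hold at $s$.
\item The point $s$ is a density point of each set $E(I,\hat\varpi)$ that contains it.
\item There is a countable set $\mathcal N$ such that $\partial_sF(t,s)$ exists for all $t\notin\mathcal N$. Here $F$ ranges over $(w,\varphi)$, with $\varphi$ in a countable dense subset of $C^1(\overline\Omega)$, and over $\int_0^t\int_{J\cap\Omega}[\xi]^\pm$, with $J$ a rational interval.
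\end{itemize}
The last property comes from $(\lozenge)$.

Let $r\in C^1(\overline Q)$ and $p^k:=\cS_k'(u+sh)^*r$. Along a further subsequence, $p^k\to p$ in $\X$, $m^k\to m$ weakly in $\X$, and
\[
(A^k-\nu^2)\dx p^k\to\mu,\quad(A^k-\nu^2)m^k\to\bar\mu,\quad V^kp^k\to\kappa,\quad V^k|p^k|\to\bar\kappa
\]
as measures on $Q^\circ$. We have $|\dx p|\le m$, $|\mu|\le\bar\mu$ and $|\kappa|\le\bar\kappa$, and $\bar\mu,\bar\kappa$ satisfy \eqref{spt}. The limit of \eqref{adj} is
\begin{equation}\label{ladj}
\int_Q\bigl(p\,\dt\varphi+\nu^2\dx p\,\dx\varphi+g'(w)p\varphi-r\varphi\bigr)+\int\dx\varphi\,d\mu+\int\varphi\,d\kappa=0 .
\end{equation}
By mollification in time, it holds whenever $\varphi,\dx\varphi\in C_c(Q^\circ)$ and $\dt\varphi\in\X$. We shall prove that
\[
\mathfrak D(t):=(p(t),\chi(t))-\int_0^t\bigl((p,h)-(r,\chi)\bigr)
\]
is constant.

\step{Step 1: $\mathfrak D$ has no jumps.}
By Lemma \ref{L1}(II), $\chi$ and $q$ have strong left limits in $L^1(\Omega)$. The bounded function $p$ has strong right limits in $L^1(\Omega)$, and hence in $X$. So the one-sided limits of $(p,\chi)$ and $(p,q)$ are the products of the one-sided limits.

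By Main Theorem 1, $(p,q)$ has no jumps. Let $z_0$ be the flat function in \eqref{key}. The jump of $(p,\chi)$ at $t$ equals that of $(p,\chi+cq)$, which is $(p(t+)-p(t-),z_0)$. This is zero by \eqref{jump} and Lemma \ref{L2}. Hence $\mathfrak D$ has a continuous representative. This is the only place where \eqref{cfl} is used.

\step{Step 2: Localization.}
By \eqref{k1}, we may assume that the measures with mass $|D\varpi_i|_{L^1}$ at $t_i$ converge to a Radon measure on $(0,T)$. Let $t^\circ$ be any time that is not an atom of the limit. The $\varpi_i$ are locally in time bounded in $H^1_0(\Omega)$. So there are $I\ni t^\circ$ and $\hat\varpi$ as above such that $|\varpi^k-\hat\varpi|\le1/8$ on $I\times\Omega$ for large $k$. In particular $s\in E(I,\hat\varpi)$. In Steps 2--4 we show that $\mathfrak D$ is constant on $I$.

Let $\lambda\downarrow0$ along a sequence with $s\pm\lambda\in E(I,\hat\varpi)$. For a quantity $F$ depending on the control, write $F_{\pm\lambda}$ for its value at $s\pm\lambda$, and put
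\[
\sd F:=\frac{F_\lambda+F_{-\lambda}-2F}\lambda,\qquad y:=\sd w,\qquad z:=\frac{w_\lambda-w}\lambda .
\]
Then $y\to0$ and $z\to\chi$ in $\X$.

Choose finitely many disjoint closed rational intervals $J\subset\{|\hat\varpi|>1/4\}$ whose interiors cover $\{|\hat\varpi|\ge1/2\}$. With the complementary intervals they form a partition $\mathcal P$ of $\Omega$. Define
\[
e_\lambda(t):=\sup_x\Bigl|\int_{-L}^xy(t)\Bigr|+\sum_{J'\in\mathcal P}\sum_\pm\Bigl|\int_0^t\int_{J'}\sd{[\xi]^\pm}\Bigr| .
\]
These functions are uniformly bounded, and $e_\lambda(t)\to0$ for $t\notin\mathcal N$.

Let $0\le\psi\in C_c^\infty(I)$. We call a quantity \emph{negligible} if the upper limit of its modulus, as $\lambda\to0$, is at most $\int_{\mathcal N}\psi\,d\mathfrak m$, for a Radon measure $\mathfrak m$ on $I$ independent of $\psi$. By dominated convergence, the integral of $\psi e_\lambda$ against a Radon measure is negligible. So is the integral of $|\psi'|e_\lambda$ against an $L^1$ function.

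We need three complementarity properties.

(a) \emph{We have $m=0$ a.e. on $\{|\varpi|<1\}$.} Indeed, $A^k\to\infty$ in measure there by \eqref{f2}, while $A^km^k$ is bounded in $L^1(Q)$. It follows that $p$, $w$ and $w_{\pm\lambda}$ are locally constant in $x$ on $I\times\{|\hat\varpi|<3/4\}$. With $\Sigma:=\{|\hat\varpi|\le1/2\}$, this gives
\begin{equation}\label{sig}
|y|\le Ce_\lambda\ \mbox{ on }I\times\Sigma,\qquad p(\cdot,x)\in BV(I)\ \mbox{ for }x\in\Sigma .
\end{equation}

(b) \emph{We have $p\xi=0$ a.e.} Indeed, $|\xi^k|\le V^k[|w^k|-1]^+$ by (A4), so $\xi^kp^k\to0$ in $L^1(Q)$ by \eqref{flux}.

From now on, $J=[x_1,x_2]$ is one of the chosen intervals with $\hat\varpi>1/4$. Those with $\hat\varpi<-1/4$ are treated by reflection. On $I\times J$ we have $v^k>0$ and $v,v_{\pm\lambda}\ge0$.

(c) \emph{Almost everywhere on $I\times J$,}
\begin{equation}\label{comp}
m\int_{x_1}^x[\xi]^+=m\int_x^{x_2}[\xi]^-=0,\qquad p(t,x_2)\int_J[\xi]^+=p(t,x_1)\int_J[\xi]^-=0 .
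\end{equation}
Indeed, $\xi^k$ is nondecreasing in $x$ on $J$. With \eqref{k1}, this shows that $\xi^k\to\xi$ in $L^1(I\times J)$, so $V^k\to\infty$ in measure on $\{\xi\ne0\}$. Testing \eqref{kato} with cut-off functions shows that $\Pi^k$ is locally bounded in $L^1$. Hence $m^k+\sgn(w^k)\dx|p^k|\to0$ in measure on $\{\xi\ne0\}$. By (b), the weak limit of this expression there is $m$, so $m\xi=0$. Now \eqref{comp} follows from $m\xi=p\xi=0$ and the monotonicity of $\xi$.

\step{Step 3: A sum of nonnegative terms.}
By \eqref{kato}, the distribution
\[
\omega:=-\dt m-\dx^2(\nu^2m+\bar\mu)-\dx(w\bar\kappa)
\]
is bounded above by an $L^2$ function on $I\times(x_1,x_2)$. It is therefore a Radon measure there. Put
\[
W(t,x):=\int_{-L}^xy(t)+\int_0^t\Bigl(\int_{-L}^{x_1}\sd\xi-\int_J\sd{[\xi]^-}\Bigr).
\]
Then $|W|\le e_\lambda$ and $\dx W=y$. By \eqref{sol},
\[
\dt W-\nu^2\dx y=\sd\varpi-H-\int_{-L}^x\sd{g(w)},\qquad H:=\int_{x_1}^x\sd{[\xi]^+}+\int_x^{x_2}\sd{[\xi]^-}.
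\]
The term containing $g$ tends to $0$ in $\X$, because $|\sd{g(w)}|_{L^1}\le C(|y|_X+\lambda)$.

Take $0\le\Lambda\in C_c^\infty(x_1,x_2)$ with $\Lambda=1$ on $J\setminus\Sigma$, and test $\omega$ with $\psi\Lambda W$. This is allowed by mollification, since $W$, $\dx W$, $\dx^2W$ are continuous and $\dt W\in\X$. The integral against $\omega$ is negligible. By \eqref{sig}, so are all terms in which a derivative falls on $\psi$ or $\Lambda$. We conclude that
\begin{equation}\label{pos}
\int_Q\psi\Lambda\,m\bigl(-\sd\varpi+H\bigr)+\int\psi\Lambda\,\dx y\,d\bar\mu+\int\psi\Lambda\,(-wy)\,d\bar\kappa
\end{equation}
is negligible.

Each term of \eqref{pos} is nonnegative, and hence negligible by itself. Indeed, $mH\ge0$ by \eqref{comp}. Also $\varpi=1$ where $m>0$, $v=0$ on $\spt\bar\mu$, and $|w|=1$ on $\spt\bar\kappa$. On these three sets, respectively,
\begin{equation}\label{dom}
\frac{|\varpi_\lambda-\varpi|}\lambda\le-\sd\varpi,\qquad|\dx z|\le\dx y,\qquad|z|\le-wy .
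\end{equation}

\step{Step 4: $\mathfrak D$ is constant on $I$.}
Take $\varphi=\psi z$ in \eqref{ladj}, and use \eqref{sol} and (b):
\begin{multline*}
\int\Bigl(\psi'(p,z)+\psi\bigl((p,h)-(r,z)\bigr)\Bigr)dt\\
=\int_Q\psi\,\dx p\,\frac{\varpi_\lambda-\varpi}\lambda-\int\psi\,\dx z\,d\mu-\int\psi z\,d\kappa+\int_Q\psi p\,\frac{\xi_\lambda}\lambda+O(\lambda).
\end{multline*}
Outside $I\times\Sigma$, the first three terms on the right are negligible by \eqref{pos} and \eqref{dom}. On $I\times\Sigma$ the first two vanish, and the third is negligible by \eqref{sig}, since $|z|\le|y|$ on $\spt\bar\kappa$.

For the fourth term, we use $|p(t,x)|\le|p(t,x_2)|+\int_x^{x_2}m$ on $J$. With \eqref{comp}, this gives
\[
\int_J|p|\frac{[\xi_\lambda]^+}\lambda\le\int_Jm\int_{x_1}^x\sd{[\xi]^+}+|p(t,x_2)|\int_J\sd{[\xi]^+}.
\]
Multiply by $\psi$ and integrate in time. The first term is negligible by \eqref{pos}, because $m=\Lambda m$ on $J$. The second is negligible after an integration by parts in time, because $|p(\cdot,x_2)|\in BV(I)$. The part $[\xi_\lambda]^-$ is handled in the same way, using $x_1$. On a complementary interval $J'\subset\Sigma$, the function $p$ does not depend on $x$, and $|p|\int_{J'}|\xi_\lambda|/\lambda\le|p|\int_{J'}\sd{|\xi|}$ by (b). The same integration by parts applies.

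Letting $\lambda\to0$, we find $|\int\psi'\mathfrak D\,dt|\le\int_{\mathcal N}\psi\,d\mathfrak m$. So the derivative of $\mathfrak D$ on $I$ is a measure concentrated on a countable set. By Step 1, it is zero.

\step{Step 5: Conclusion.}
The continuous function $\mathfrak D$ is locally constant outside a countable set. Its range is countable, so it is constant. We have $|\chi(t)|_X\le C\sqrt t$ and $|p(t)|\le C(T-t)$. Letting $t\to0$ and $t\to T$, we obtain
\[
(r,\chi)_\X=(p,h)_\X=\lim(p^k,h)_\X=\lim(r,\chi^k)_\X .
\]
This limit does not depend on the subsequences taken after fixing $s$, and $r$ is arbitrary. Thus $\chi^k\to\chi$ weakly in $\X$, and strongly by Lemma \ref{L1}(II).\qed

\paragraph{Proof of (II-B).}
Condition on all but finitely many $\alpha_j$ and apply Rademacher's theorem. Almost surely, $\cS$ has a linear derivative at $u$ on the span of the $h^j$. Since $\cS$ is Lipschitz and this span is dense, $\cS$ is G\^ateaux differentiable at $u$, and so is $\cJ$.

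Now condition on all coefficients but one. By (II-A), $\cS_k'(u)h^j\to\cS'(u)h^j$ in probability. So every subsequence has a further one along which, almost surely, $(\nabla\cJ_k(u)-\nabla\cJ(u),h^j)_\X\to0$ for all $j$. The gradients
\[
\nabla\cJ_k(u)=u+M_w\cS_k'(u)^*(\cS_k(u)-w^{\rm ad})
\]
are precompact in $\X$ by Lemma \ref{L1}, and the assertion follows.\qed

\section{Proof of Main Theorem 3}
We construct an increasing profile which the control flattens and at once turns into a decreasing one. For a positive proportion of the parameters $s$, one time step lands on the nearly flat state, and the scheme forgets the perturbation.

The substitution $w(t,x)=L\tilde w(t/L^2,x/L)$ preserves $\nu$ and $\eps$, and replaces $\tau$ by $\tau/L^2$. So we may assume $L=1$ and $\tau\ge\beta\eps$, and only consider times $t<2$. We drop the constraint, since it will turn out to be inactive. Constants $C$ are independent of $\beta\ge1$.

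Let $P$ be the inverse of $r\mapsto\partial f^\eps(r)+\nu^2r$. It is odd, nondecreasing and Lipschitz. For $a\in(0,1)$ we have $P(1-a)\le C_a\eps$ and $P(1+a)\le a/\nu^2+o(1)$ as $\eps\to0$. Since $v_i=P(\theta_i)$, differentiation of the scheme gives
\begin{equation}\label{th}
P(\theta_i)-\tau\dx^2\theta_i=P(\theta_{i-1})+\tau\dx(u+sh)_i,\qquad\theta_i(\pm1)=0,\quad\theta_0=0 .
\end{equation}
This problem satisfies the comparison principle, also when $\eps=0$.

\step{Step 1: The controls.}
Let $\rho\in(0,1/8)$ be small; it is fixed in Step 2, depending only on $\nu$. Let $\phi$ be smooth, even and concave, with $\phi=1-|x|$ for $|x|\ge\rho$. Put $a^*:=1+3\rho$, so that $a^*\phi(0)>1$.

Consider first the control $-\alpha\phi'$, starting from $w=0$. If $\alpha=1/\phi(0)$, then $w\equiv0$, with $\varpi=\alpha\phi$. If $\alpha>1/\phi(0)$, then $0$ is not stationary, so the energy of this autonomous gradient flow drops and $w(t)\ne0$ for $t>0$. As $w(t)$ has zero mean and is nondecreasing in $x$ by comparison, $(w(t),x)>0$.

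Now switch the control to $a^*\phi'$ at $t=1$. For $\alpha=a^*$, we still have $(w(t),x)>0$ on some interval $[T_1,T_2]\subset(1,2)$. For $\alpha=1/\phi(0)$, symmetry gives $(w(t),x)<0$ there. By continuity, the same holds for some $\alpha_0\in(1/\phi(0),a^*)$. Put $\alpha(s):=\alpha_0+s(a^*-\alpha_0)$, and define $u$ and $h$ by
\[
u+sh=-a(t,s)\phi'(x)+e(t,x),\qquad a(t,s):=-a^*+(\alpha(s)+a^*)b(t).
\]
Here $b$ is smooth and nonincreasing, $b(0)=1$, and $b=0$ for $t\ge1$. The set $\mathcal O$ is obtained by letting $e$ range over a ball of $C^1(\overline Q)$, centred at $0$, of radius at most $\rho$. Take $b$ close to $1$ in $L^2(0,1)$ and the ball small. By continuous dependence, there is $c_0>0$ such that, for all $u\in\mathcal O$,
\begin{equation}\label{sign}
(w(1,s),x)\ge c_0\ \ (0\le s\le1),\qquad(w(t,0),x)\le-c_0,\ \ (w(t,1),x)\ge c_0\ \ (T_1\le t\le T_2).
\end{equation}

\step{Step 2: The shape of the flux.}
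Since $|a|\le a^*$, comparison in \eqref{th} gives $|\theta_i|\le a^*\phi+\rho(1-x^2)/2$. In particular, $|\theta_i|\le1+4\rho$. Thus $|w_i|\le2\rho+8\rho/\nu^2+o(1)<1$ for small $\rho$, and the constraint is inactive.

For $|x|\ge5\rho$, the same bound gives $|\theta_i|\le1-\rho$. By \eqref{th}, $|\dx^2\theta_i|\le2C_\rho/\beta+\rho$ there. Next, the scheme is a contraction in $X$, and the control has bounded size and variation in time, uniformly in $\rho$. So $|q_i|_X+|\dx\theta_i|_X\le C_0$ for an absolute constant $C_0$, and $|\theta_i-\theta_i(0)|\le C_0\sqrt{5\rho}$ for $|x|\le5\rho$. Choosing first $\rho$ small and then $\beta$ large, we obtain
\begin{equation}\label{shape}
-[\theta_i(0)]^--\tfrac14\le\theta_i\le[\theta_i(0)]^++\tfrac14\quad\mbox{on }\Omega .
\end{equation}

Suppose that $t_i\ge1$ and $\theta_i(0)\le1/4$, so that $\theta_i\le1/2$. The function $\bar\theta:=-\phi/2+(1-x^2)/8$ satisfies $|\bar\theta|\le1/2$ and $\dx^2\bar\theta+\dx(u+sh)\le-1/8$ for $t\ge1$. For large $\beta$ we have $2P(1/2)\le\tau/8$. By comparison and induction, $\theta_j\le\bar\theta$, and hence
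\begin{equation}\label{once}
\theta_j(0)<-\tfrac14\quad\mbox{for all }j>i .
\end{equation}

\step{Step 3: Many parameters land on the flat state.}
Suppose that \eqref{goal} holds along a subsequence. Along a further one, there is $T'\in[T_1,T_2]$ such that
\[
F_k(s):=(w^k(T',s),x)\quad\mbox{and}\quad F(s):=(w(T',s),x)
\]
satisfy $F_k'\to F'$ in $L^2(0,1)$. Let $s_1$ be the first zero of $F$, and restrict $s$ to $[0,s_2]$, where $s_2<s_1$.

Let $j_0$ and $j_1$ be the first indices with $t_{j_0}\ge1$ and $t_{j_1}\ge T'$. By \eqref{shape}, $\pm\theta_j(0)\le1/4$ implies $\pm v_j\le C\eps$. So \eqref{sign} and $F<0$ show that $\theta_{j_0}(0)>1/4$ and $\theta_{j_1}(0)<-1/4$ for large $k$. Let $i(s)$ be the first index after $j_0$ with $\theta_i(0)\le1/4$. By \eqref{once}, the sets
\[
\mathcal B_{k,j}:=\{s\in[0,s_2]\mid|\theta_j(0)|\le1/4\},\qquad j_0<j\le j_1,
\]
are disjoint. Let $\mathcal B_k$ be their union.

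Take $s<s'$. For each $j$ strictly between $i(s)$ and $i(s')$, the value $\theta_j(0)$ crosses $[-1/4,1/4]$ as the parameter runs over $[s,s']$. Its Lipschitz constant is at most $C/\tau$, because $\dx\theta_j=q_j-(u+sh)_j$. Hence
\[
\tau\,|i(s)-i(s')|\le C\,|\mathcal B_k\cap[s,s']|+\tau .
\]
For $i=i(s)$ we have $v_i\le C\eps$, $v_{i-1}\ge-C\eps$ and $|w_i-w_{i-1}|_X\le C\tau$. So $w_i$ is within $C\tau$ of a constant in $X$. At the later of the indices $i(s)$ and $i(s')$, the two solutions are therefore within $C\tau(1+|i(s)-i(s')|)$ of each other, since their means agree. After that index their controls coincide. By contraction,
\begin{equation}\label{many}
|F_k(s')-F_k(s)|\le C\,|\mathcal B_k\cap[s,s']|+C\tau .
\end{equation}

\step{Step 4: On $\mathcal B_k$ the derivative is lost.}
Let $s\in\mathcal B_{k,j}$ and $\eps>0$. Then $A_j\ge1/(C\eps)$ on $\Omega$, by \eqref{shape} and \eqref{f2}. The derivative $\chi_j$ has zero mean, so \eqref{en} gives $|\chi_j|_X^2\le C\eps/\tau$. This norm does not increase afterwards. If $\eps=0$, then $w_j$ is the same constant for all $s\in\mathcal B_{k,j}$, so $F_k'=0$ a.e. on this set. In both cases,
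\begin{equation}\label{lost}
|F_k'|\le C\beta^{-1/2}\quad\mbox{a.e. on }\mathcal B_k .
\end{equation}

Let $\mathfrak b$ be a weak-$*$ limit of the characteristic functions of $\mathcal B_k$. By \eqref{many}, $|F'|\le C\mathfrak b$. By \eqref{lost} and the strong convergence of $F_k'$, we have $|F'|\mathfrak b\le C\beta^{-1/2}\mathfrak b$. Together these give $|F'|\le C\beta^{-1/2}$ a.e. on $(0,s_2)$. Letting $s_2\uparrow s_1$, we arrive at
\[
c_0\le|F(0)-F(s_1)|\le C\beta^{-1/2},
\]
which is false for large $\beta$.\qed

\end{document}
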